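# Three specimens per batch: optimal rates for partially linear models with arbitrary batch shifts under random allocation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Suppose that the nonlinear covariate of a partially linear model is measured in batches of size $J$, and that each batch adds its own arbitrary shift. We determine what these shifts cost when $n$ specimens are allocated to batches at random. The covariate has an unknown density, bounded away from zero on a bounded interval of unknown length. This density and the regression functions have Hölder smoothness $s\ge2$, and the linear part has fixed dimension. For every $J\ge3$, the linear coefficient can be estimated at rate $n^{-1/2}$. The limiting covariance exceeds that of the usual estimator without batch effects by $O(1/J)$. The minimax rate for the curve at an interior point is
$$n^{-s/(2s+1)}+\{nJ^2\log(e+n/J^{2s+1})\}^{-s/(2s+3)},$$
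uniformly in $J\ge 3$. The logarithm speeds up convergence, and its power is exact. With $J=2$, the curve is in general not identified.

**KEYWORDS** Multi-centre study; batch effects; partially linear model; incidental parameters; minimax rate

## 1. Introduction

Biomarkers in large collaborative studies are assayed in batches, and calibration differs from one batch to the next [1]. Yang and Shao [2] built this feature into an integrated partially linear model (IPLM). Within a centre, their model is
$$Y=X^{\mathrm T}\beta+f(W)+\epsilon,\qquad Z=X+U,\qquad V=W+\text{batch effect},$$
where $(Y,Z,V)$ is observed. The batch effect has a known parametric form and is removed by least squares. Their proofs use the fact that the adjusted covariate is then within $O_p(n^{-1/2})$ of $W$.

One difficulty is that an assay plate has a fixed capacity. A larger study uses more plates, each with its own shift, so the shifts are incidental parameters in the sense of Neyman and Scott [3]. With $J$ specimens per batch, least squares leaves an error of order $J^{-1/2}$ in the covariate. This can move the target of the linear coefficient by order $1/J$, even when specimens are allocated at random (Section 4.1). We ask how much of this loss is unavoidable. Under random allocation, how small can the batches be, and what does an unrestricted shift in every batch cost?

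A second difficulty is that existing methods for measurement error do not answer this question. Wang et al. [4] remove batch-specific errors by conditional likelihood in generalized linear models. There a shift of the covariate becomes a batch intercept, which is not so for a nonlinear $f$. Fan and Truong [5] and Liang [6] allow a nonlinear function of a mismeasured covariate, but require a known error law. The optimal rate in [5] is $n^{-s/(2s+5)}$ for Laplace errors and logarithmic for normal errors. Schennach [7] obtains root-$n$ estimates of moments without knowing the error law, using two measurements of each subject. Here each subject is measured once, and it is the error that is repeated.

The closest work concerns distributions and signals observed up to shifts. Hall and Yao [8], Neumann [9] and Comte and Kappus [10] estimate latent distributions from small groups that share a random effect, a problem going back to Kotlarski [11]. Bigot and Gadat [12] and Al-Ghattas et al. [13] recover a curve from randomly shifted copies, each observed in full. One could also regard a within-batch difference as $W$ plus an error, namely minus the covariate of another specimen. For a known uniform error, density deconvolution has the standard rate $n^{-s/(2s+3)}$ [14,15]. To our knowledge, neither the optimal rate for $f$ nor root-$n$ estimation of $\beta$ has been established under arbitrary shifts in small batches.

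We settle both questions for $J\ge3$ and a fixed number of linear predictors, under support and smoothness conditions of the type used in [2]. Three specimens per batch give root-$n$ estimation of $\beta$. The covariance of the analysis without batch effects is recovered whenever $J\to\infty$, however slowly. For fixed $J\ge3$, the optimal rate for $f$ at an interior point is $(n\log n)^{-s/(2s+3)}$. This is faster than the deconvolution rate above, although the law of $W$ is unknown. Section 2 gives the model and the estimators, and Section 3 states the theorems. Section 4 contains two examples and Section 5 a summary. The proofs are in the Appendix.

## 2. Models

A fixed number of centres can be analysed one at a time, each with its own composition and curve. The mean and heterogeneous effects in [2] are linear combinations of the centre-specific coefficients. We therefore consider one centre, with $B$ batches of size $J$ and $n=BJ$:
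$$Y_{bi}=X_{bi}^{\mathrm T}\beta+f(W_{bi})+\epsilon_{bi},\qquad Z_{bi}=X_{bi}+U_{bi},\qquad V_{bi}=W_{bi}+\gamma_b. \tag{1}$$
Here $\beta\in\mathbb R^d$, and we observe $(Y_{bi},Z_{bi},V_{bi})$ for $b\le B$ and $i\le J$. The shifts $\gamma_b$ are unrestricted and may depend on the specimens. The origin of $W$ is fixed by taking its support to be $[0,\tau]$, with $\tau$ unknown.

Let $p$ be the density of $W$, and put $\nu=EW$, $\Sigma=\operatorname{cov}(U)$, $R=(Z^{\mathrm T},Y)^{\mathrm T}$ and $O=(W,R)$. Write $m(w)=E(R\mid W=w)$, with blocks $m_Z$ and $m_Y$, so that $f=m_Y-m_Z^{\mathrm T}\beta$. A *mark* $\xi$ is either the constant 1 or a coordinate of $R$. Operations on vectors of marks are coordinatewise.

For a function $k$ of three specimens, $\mathbb Uk$ denotes its average over all ordered triples of distinct specimens from a common batch. Inside $\mathbb U$, the subscripts 1, 2, 3 refer to positions in the triple. Our estimators use $V$ only through within-batch differences, so they do not depend on the shifts. Undefined ratios and inverses are set to zero.

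If $J>\sqrt n$, we first cut each batch into sub-batches of size $\lfloor n^{1/3}\rfloor$ and discard the remainders. This loses $o(n)$ specimens and changes none of the rates or limits below. Hence the estimators may be defined and analysed with $J\le\sqrt n$.

### 2.1. Estimating the nonlinear component

The quantity $\tau-(V_3-V_2)=W_2+(\tau-W_3)$ is a sum of two non-negative terms. When it is small, $W_2$ is near zero and $V_1-V_2$ is near $W_1$. Let $\hat\tau$ be the largest within-batch range. For a weight function $H$, define
$$\hat g_\xi(x;H)=\mathbb U\{\xi_1H(V_1-V_2-x,\ \hat\tau-V_3+V_2)\}. \tag{2}$$

Choose $K\in C_c^\infty(-1,1)$ and $\widetilde K\in C_c^\infty(0,1)$ with
$$\int K(t)\,dt=\int t\widetilde K(t)\,dt=1,\qquad \int t^jK(t)\,dt=\int t^{j+1}\widetilde K(t)\,dt=0\quad(1\le j\le2\lceil s\rceil).$$
For a bandwidth $\sigma$, put
$$H_\sigma(a,l)=\sigma^{-3}K(a/\sigma)\widetilde K(l/\sigma),\qquad K^*(t)=\iint_{u,v\ge0}K(t-u)\widetilde K(u+v)\,du\,dv,$$
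and $K^*_\sigma=\sigma^{-1}K^*(\cdot/\sigma)$. Set
$$\omega=\frac n{J^{2s+1}},\qquad h=\max\Big[n^{-1/(2s+1)},\ \{nJ^2\log(e+\omega)\}^{-1/(2s+3)}\Big],\qquad \Lambda=\frac1{Jh}. \tag{3}$$

If $\Lambda<e$, take $H^*=H_h$. Otherwise, we add a term that collects the fine detail of the curve from many scales of $l$. Fix a probability density $\chi\in C_c^\infty(1/16,1/8)$, and let
$$\rho=h(\log\Lambda)^{1/3},\qquad \psi=K^*_h-K^*_\rho,\qquad \kappa(l)=\frac{1}{l\log\Lambda}\,\chi\Big(\frac{\log(l/h)}{\log\Lambda}\Big)1\{l>0\},$$
$$H^*(a,l)=H_\rho(a,l)+\psi'(a)\kappa(l). \tag{4}$$
With $\hat\beta$ from Section 2.2, the estimator of the curve is
$$\hat f(x)=\frac{\hat g_Y(x;H^*)-\hat g_Z(x;H^*)^{\mathrm T}\hat\beta}{\hat g_1(x;H^*)}.$$

### 2.2. Estimating the linear component

As in [16,17], we use $\beta=(S_{ZZ}-\Sigma)^{-1}S_{ZY}$, where $S=E\{R-m(W)\}^{\otimes2}$. An error in $m$ has only a quadratic effect on $S$. It therefore suffices to have a pilot estimate of $m$ and root-$n$ estimates of moments of the unobserved covariate. Below, $M$ is the constant in the assumptions of Section 3.

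*Pilot estimate.* Use only the first $\lceil B/\log n\rceil$ batches, also when computing $\hat\tau$, and let $h_0=n^{-2/15}$. Define
$$\tilde m(x)=\frac{\hat g_R(x;H_{h_0})}{\hat g_1(x;H_{h_0})},\qquad \hat\nu=\frac{\mathbb U[(V_1-V_2)\widetilde K\{(\hat\tau-V_3+V_2)/h_0\}]}{\mathbb U\widetilde K\{(\hat\tau-V_3+V_2)/h_0\}}.$$
Keep $\tilde m$ on $[3h_0,\hat\tau-3h_0]$ and continue it outside by its tangent lines. Put $\hat\phi(t)=\chi_0(t)\tilde m(t+\hat\nu)$, where $\chi_0\in C_c^\infty(-2M,2M)$ equals one on $[-M,M]$.

*Moments.* Use the remaining batches, and write $D=V_1-V_2$. For complex $z$, let
$$\hat A_\xi(z)=\mathbb U(\xi_1e^{zD}),\qquad \hat F(z)=\mathbb U\{(V_2-V_3)e^{zD}\}.$$
For $z=c_0+it$ with $c_0=4M^2$, put
$$\hat G_\xi(z)=\hat A_\xi(z)\exp\int_0^z\frac{\hat F(\zeta)}{\hat A_1(\zeta)}\,d\zeta. \tag{5}$$
The path runs along the real axis to $c_0$ and then vertically. Formula (5) is a marked, shift-invariant version of Kotlarski's identity; compare [7,13]. The use of a vertical line to avoid zeros of the transform follows [15].

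We estimate $\theta(\xi,\phi)=E\{\xi\phi(W-\nu)\}$ by
$$\hat\theta(\xi,\phi)=\frac1{2\pi}\int_{-T}^T\Phi(z)\hat G_\xi(z)\,dt,\qquad \Phi(z)=\int\phi(w)e^{-zw}\,dw,\qquad T=n^{1/5}.$$
Finally, let
$$\hat S=\mathbb U(R_1R_1^{\mathrm T})-\hat\theta(R,\hat\phi^{\mathrm T})-\hat\theta(R,\hat\phi^{\mathrm T})^{\mathrm T}+\hat\theta(1,\hat\phi\hat\phi^{\mathrm T}),\qquad \hat\beta=(\hat S_{ZZ}-\Sigma)^{-1}\hat S_{ZY}.$$

## 3. Asymptotic properties

Fix $d$, $\Sigma$, $s\ge2$ and $M\ge1$. Let $\mathcal P$ be the class of laws that satisfy the following conditions.

**Assumption 3.1:** The $n$ vectors $(X,W,U,\epsilon)$ are independent and identically distributed, and $E(\epsilon\mid X,W)=0$. The error $U$ is independent of $(X,W,\epsilon)$, with mean zero and known covariance $\Sigma$, possibly zero.

**Assumption 3.2:** The support of $W$ is $[0,\tau]$ with $1\le\tau\le M$, and $p\ge1/M$ on it.

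**Assumption 3.3:** On $[0,\tau]$, the function $p$ and the coordinates of $m$ have derivatives of orders $0,\dots,\lceil s\rceil-1$ bounded by $M$. The last of these is Hölder with exponent $s-\lceil s\rceil+1$ and constant $M$.

**Assumption 3.4:** $E(\|R\|^4\mid W)\le M$, and the eigenvalues of $\Sigma_{X|W}=E\operatorname{cov}(X\mid W)$ are at least $1/M$.

Assumption 3.1 expresses random allocation to batches. For $s=2$, Assumptions 3.2 and 3.3 correspond to Assumptions 3.1, 3.4 and 3.5 of [2]. Below, *uniformly* means uniformly over $\mathcal P$, the shifts and the batch size $3\le J\le n$, as $n\to\infty$.

**Theorem 3.1:** *Under Assumptions 3.1–3.4 with $J\ge3$, we have $\hat\beta-\beta=O_p(n^{-1/2})$ uniformly. Let*
$$\Omega=\Sigma_{X|W}^{-1}\,E\big[\{Z-m_Z(W)\}(\epsilon-U^{\mathrm T}\beta)+\Sigma\beta\big]^{\otimes2}\,\Sigma_{X|W}^{-1}.$$
*For each fixed law in $\mathcal P$ there are positive semidefinite matrices $\Omega_2,\Omega_3$, not depending on $J$, such that for fixed $J\ge3$,*
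$$\sqrt n(\hat\beta-\beta)\ \to\ N\Big(0,\ \Omega+\frac{\Omega_2}{J-1}+\frac{\Omega_3}{(J-1)(J-2)}\Big)$$
*in distribution. If $J\to\infty$ at any speed, the limit is $N(0,\Omega)$.*

The matrix $\Omega$ is the covariance of corrected least squares when $W$ is observed [17]. It is also the covariance in Theorem 3.4 of [2]. Thus the bias of order $1/J$ left by batch centring can be exchanged for an increase of $O(1/J)$ in the limiting covariance.

**Theorem 3.2:** *Let $r_n=h^s$, with $h$ as in (3), and fix $a_0>0$. Under Assumptions 3.1–3.4 with $J\ge3$, we have $\hat f(x)-f(x)=O_p(r_n)$ uniformly. The bound is also uniform in the choice of the point $x\in[a_0,\tau-a_0]$.*

**Theorem 3.3:** *Fix $x\in(0,1)$, and let $M$ be sufficiently large. There is $c>0$ such that, for all large $n$ and all $J\ge3$,*
$$\inf_{\tilde f}\ \sup_{\mathcal P,\ \gamma\in\mathbb R^B}P\{|\tilde f-f(x)|\ge cr_n\}\ge\frac14,$$
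*where the infimum is over all estimators. The bound also holds when it is known that $W$ is uniform on $[0,1]$, that $\beta=0$, that $\epsilon$ is standard normal, and that the shifts are independent standard Laplace variables, independent of the specimens.*

Theorems 3.2 and 3.3 identify the minimax rate. It has the order $n^{-s/(2s+1)}$ of regression without batch effects [18] exactly when $J\gtrsim n^{1/(2s+1)}$. For $s=2$, batches of fixed size give $(n\log n)^{-2/7}$, and batches of size $n^{1/5}$ already give $n^{-2/5}$. The restriction $J\ge3$ is needed.

**Theorem 3.4:** *Let $J=2$, and let $M$ be sufficiently large. There are two laws in $\mathcal P$ with different values of $f(1/2)$ and the same law of $(R_1,R_2,V_1-V_2)$. Moreover, for some $c>0$ and every $B$,*
$$\inf_{\tilde f}\ \sup_{\mathcal P,\ \gamma\in\mathbb R^B}P\{|\tilde f-f(1/2)|\ge c\}\ge\frac12.$$

## 4. Analytical examples

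### 4.1. Least-squares adjustment

Let $W$ be uniform on $[0,1]$, $Z=X=W+\eta$ and $Y=W+\epsilon$, where $\eta$ and $\epsilon$ are independent standard normal errors. Thus $\beta=0$. Least-squares adjustment replaces $V_1$ by $V'=V_1-\bar V$, where $\bar V$ is the batch mean. Partialling out $V'$ gives the population coefficient $v/(1+v)$, where $v=E\operatorname{var}(W_1\mid V')$.

We have $0<v\le\operatorname{var}(\bar W)=1/(12J)$. For a lower bound, let $\bar W_-$ be the mean of the other $J-1$ covariates, so that $V'$ is a multiple of $W_1-\bar W_-$. Given $W_1-\bar W_-=t$, the law of $\bar W_-$ is its unconditional law restricted to $[-t,1-t]$. For $|t|\le1/4$, this restriction removes exponentially small probability as $J$ grows. Hence $v\asymp1/J$. The displacement persists for fixed $J$, and is $o(n^{-1/2})$ only if $J/\sqrt n\to\infty$.

### 4.2. The source of the logarithm

The following heuristic explains (4). Let $W$ be uniform on $[0,1]$, and let $L$ be one minus the range of a batch. Given the within-batch differences, the smallest covariate is uniform on $[0,L]$. Each response therefore sees $f$ averaged over a window of known length $L$. An oscillation of width $h<L$ is attenuated by the factor $h/L$.

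The density of $L$ is of order $J^2l$ for $l<1/J$. The fraction of information retained is thus about
$$\int_h^{1/J}(h/l)^2J^2l\,dl=(Jh)^2\log\frac1{Jh}.$$
Every dyadic scale between $h$ and $1/J$ contributes equally. The weight $\kappa$ uses a fixed proportion of these scales.

## 5. Summary

Under random allocation and Assumptions 3.1–3.4, arbitrary batch shifts do not prevent root-$n$ estimation of the linear effects once a batch holds three specimens. For the nonlinear effect, three is the smallest workable batch size, and the optimal rate is now determined for every larger size.

The results concern additive shifts, equal batch sizes and a covariate density that stays positive at both endpoints. The tuning uses $s$ and $M$. The constants have not been optimized, and finite-sample performance has not been studied. We have not determined the efficient covariance for fixed $J$, or whether $\beta$ is root-$n$ estimable when $J=2$.

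## Appendix: Technical proofs

Bounds written with $\lesssim$, $O$ or $O_p$ are uniform unless a fixed law is specified. We write $\mathcal H^2$ for the Sobolev space with two square-integrable derivatives, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable.

**Preliminaries.** For a square-integrable function $k$ of a triple, put
$$\Pi k(o)=\sum_{r=1}^3\{E(k\mid O_r=o)-Ek\}.$$
Hoeffding's decomposition [19], applied to the symmetrization of $k$, splits $(\mathbb U-E)k$ into three orthogonal terms. The first is the mean of $\Pi k$ over the $n$ specimens, and
$$n\operatorname{cov}(\mathbb Uk)=\operatorname{cov}(\Pi k)+\frac{\Xi_2}{J-1}+\frac{\Xi_3}{(J-1)(J-2)}, \tag{A1}$$
where $\Xi_2,\Xi_3$ are positive semidefinite and do not depend on $J$. The same decomposition gives
$$\operatorname{var}(\mathbb Uk)\lesssim B^{-1}\sum_{\emptyset\ne I\subset\{1,2,3\}}J^{-|I|}\,\|E(k\mid O_I)\|_2^2. \tag{A2}$$
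Also, $\mathbb Uk$ is an average of sample means, each over $B\lfloor J/3\rfloor\ge n/5$ independent triples. By Jensen's inequality, for centred $k$,
$$E|\mathbb Uk|^2\lesssim n^{-1}E|k|^2,\qquad E|\mathbb Uk|^4\lesssim n^{-2}(E|k|^2)^2+n^{-3}E|k|^4. \tag{A3}$$

Say that $k$ has *type* $(a,\delta)$ if $|k|\lesssim a|\xi_1|$ and $k$ vanishes unless $|W_1-x|$, $W_2$ and $\tau-W_3$ are all $O(\delta)$. Direct integration then gives
$$E|k|\lesssim a\delta^3,\qquad \|E(k\mid O_I)\|_2^2\lesssim a^2\delta^{6-|I|}. \tag{A4}$$

Split a batch into two parts, each of size at least $J/3$. Its range is at least $\tau-t$ if the first part has a point in $[0,t/2]$ and the second has one in $[\tau-t/2,\tau]$. For $t\le1$, this has probability $\gtrsim\min(1,Jt)^2$. Since the batches are independent and $B\to\infty$,
$$0\le\tau-\hat\tau=O_p(J^{-1}B^{-1/2}). \tag{A5}$$

Let $\bar g_\xi$ denote (2) with $\tau$ in place of $\hat\tau$. Put $g(w)=p(w)E(\xi\mid W=w)$, $\pi(u,v)=p(u)p(\tau-v)$ and $p_*=\pi(0,0)\ge M^{-2}$. With $u,v\ge0$ throughout,
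$$E\bar g_\xi(x;H)=\iiint H(w-u-x,u+v)\,g(w)\pi(u,v)\,dw\,du\,dv. \tag{A6}$$
For $x\in[3\sigma,\tau-3\sigma]$, it follows that
$$E\bar g_\xi(x;H_\sigma)=\iiint K(a)\widetilde K(u+v)\,g\{x+\sigma(a+u)\}\,\pi(\sigma u,\sigma v)\,da\,du\,dv. \tag{A7}$$
The integral $\iint u^jv^l\widetilde K(u+v)\,du\,dv$ is a multiple of $\int t^{j+l+1}\widetilde K(t)\,dt$. Hence $K(a)\widetilde K(u+v)$ has integral one and annihilates all monomials of degrees $1,\dots,2\lceil s\rceil$. The same is then true of $K^*$.

In (A7), write $g\pi=p_*g+g(x)(\pi-p_*)+\{g-g(x)\}(\pi-p_*)$. Both factors of the last product vanish at the origin. By Taylor's theorem, that product is a polynomial of degree at most $2\lceil s\rceil$ without constant term, plus $O(\sigma^{s+1})$. Therefore
$$E\bar g_\xi(x;H_\sigma)=p_*\int K^*_\sigma(w-x)g(w)\,dw+\vartheta_\sigma g(x)+O(\sigma^{s+1}), \tag{A8}$$
where $\vartheta_\sigma=\iint\widetilde K(u+v)\{\pi(\sigma u,\sigma v)-p_*\}\,du\,dv=O(\sigma^s)$ does not depend on the mark. The first integral in (A8) is $g(x)+O(\sigma^s)$.

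**Proof of Theorem 3.1:**

*Step 1: the pilot.* The pilot sample has size $n_0\asymp n/\log n$, so $n_0h_0^7\to\infty$. By (A5), $\tau-\hat\tau=O_p(n_0^{-1/2})$, and we may work on the event $\tau-\hat\tau\le h_0$. Let $I_0=[3h_0,\tau-3h_0]$ and $j\in\{0,1,2\}$.

The kernel of the $j$th derivative in $x$ of $\bar g_\xi(x;H_{h_0})$ has type $(h_0^{-3-j},h_0)$. By (A2) and (A4), this derivative has variance $O(n_0^{-1}h_0^{-3-2j})=o(h_0^{4-2j})$. Replacing $\tau$ by $\hat\tau$ changes it by at most $(\tau-\hat\tau)\mathbb Uk_x$, where $k_x$ is a fixed kernel of type $(h_0^{-4-j},h_0)$. Since $\|\mathbb Uk_x\|_2\lesssim h_0^{-1-j}$, this change is $o_p(h_0^{2-j})$ in $L^2(I_0)$.

The mean of the $j$th derivative is (A7) with $g^{(j)}$ in place of $g$. It is uniformly bounded. For a fixed law, its $L^2(I_0)$ distance from $p_*g^{(j)}$ tends to zero by continuity of translation. For $j=0$, this distance is $O(h_0^2)$ by (A8). Thus, on $I_0$, the error $\hat g_\xi-p_*g$ is
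$$O_p(h_0^2)\text{ in }L^2,\qquad O_p(1)\text{ in }\mathcal H^2,\qquad o_p(1)\text{ in }\mathcal H^2\text{ for a fixed law}. \tag{A9}$$
By interpolation, its supremum norm is uniformly $o_p(1)$. So $\hat g_1$ is bounded away from zero with probability tending to one. Division by such functions is Lipschitz on bounded sets of $\mathcal H^2$. Hence $\tilde m-m$ satisfies (A9) on $[3h_0,\hat\tau-3h_0]$.

Continue $m$ outside $[0,\tau]$ by its tangent lines. Outside $[3h_0,\hat\tau-3h_0]$, the function $(\tilde m-m)''$ is bounded and supported on a set of length $O(h_0)$. The two Sobolev bounds in (A9) therefore extend to any fixed bounded interval. Rescaling the inequality $\|y\|_{L^2[0,4]}\lesssim\|y\|_{L^2[4,8]}+\|y''\|_{L^2[0,8]}$ at both endpoints gives
$$\|\tilde m-m\|_{L^2[0,\tau]}\lesssim\|\tilde m-m\|_{L^2[4h_0,\tau-4h_0]}+h_0^2\|(\tilde m-m)''\|_{L^2[0,\tau]}=O_p(h_0^2).$$

Next divide the numerator and denominator of $\hat\nu$ by $h_0^2$. With $\tau$ in place of $\hat\tau$, the denominator has mean $p_*+\vartheta_{h_0}$. The numerator has mean
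$$\nu(p_*+\vartheta_{h_0})-h_0\iint u\widetilde K(u+v)\pi(h_0u,h_0v)\,du\,dv=\nu(p_*+\vartheta_{h_0})+O(h_0^2).$$
Both kernels are $O(h_0^{-2})$, have derivative $O(h_0^{-3})$ in $\hat\tau$, and are supported on an event of probability $O(h_0^2)$. The sampling errors and the effect of $\hat\tau$ are thus $O_p(n_0^{-1/2}h_0^{-1})$. Hence $\hat\nu-\nu=O_p(h_0^2)$.

Put $\phi_0(t)=\chi_0(t)m(t+\nu)$. Since $\tilde m$ has Lipschitz constant $O_p(1)$, we obtain
$$\|\hat\phi\|_{\mathcal H^2}=O_p(1),\qquad \int_0^\tau\|\hat\phi(w-\nu)-m(w)\|^2\,dw=O_p(n^{-8/15}). \tag{A10}$$
For a fixed law, continuity of translation also gives $\|\hat\phi-\phi_0\|_{\mathcal H^2}=o_p(1)$.

*Step 2: the transform identity.* Steps 2–5 use the remaining $n\{1-o(1)\}$ specimens. Write $z=c_0+it$, $\langle z\rangle=1+|z|$ and $G_\xi(z)=E\{\xi e^{z(W-\nu)}\}$. Integration by parts gives
$$z\int_0^\tau e^{zw}p(w)\,dw=e^{z\tau}p(\tau)-p(0)-\int_0^\tau e^{zw}p'(w)\,dw.$$
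The modulus is at least $e^{c_0\tau}(M^{-1}-Me^{-c_0}-M/c_0)\ge e^{c_0\tau}/(2M)$. With $-z$ in place of $z$, the term $p(0)$ dominates and the modulus is at least $1/(2M)$. Integration by parts also gives the upper bounds below. On the real segment, $G_1(\pm\zeta)\ge1$ by Jensen's inequality. Thus, on all paths used in (5),
$$|G_1(\pm\zeta)|\asymp\langle\zeta\rangle^{-1},\qquad |G_1'(-\zeta)|+|G_\xi(\zeta)|\lesssim\langle\zeta\rangle^{-1}.$$

Let $A_\xi=E\hat A_\xi$ and $F=E\hat F$. By independence, $A_\xi(\zeta)=G_\xi(\zeta)G_1(-\zeta)$ and $F(\zeta)=G_1(\zeta)G_1'(-\zeta)$. Hence $q=F/A_1$ is bounded on the paths, and it is the logarithmic derivative of $1/G_1(-\zeta)$. It follows that
$$G_\xi(z)=A_\xi(z)\exp\int_0^zq(\zeta)\,d\zeta. \tag{A11}$$

The variable $D$ is bounded and has a bounded density. If $\upsilon$ is $1$, $\xi_1$ or $W_2-W_3$, then $E(\upsilon^2\mid D)\lesssim1$. Plancherel's theorem gives, for compactly supported $a\in L^2$,
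$$E\Big|\upsilon\int a(t)e^{zD}\,dt\Big|^2\lesssim\int|a(t)|^2\,dt. \tag{A12}$$

*Step 3: linearization.* Define
$$e_1=\frac{\hat A_1-A_1}{A_1},\qquad e_2=\frac{\hat F-q\hat A_1}{A_1},\qquad e_3(z)=\frac{\hat A_\xi(z)-A_\xi(z)}{G_1(-z)},$$
$$\mathcal E(t)=\int_0^ze_2\,d\zeta,\qquad \mathcal R(t)=2\int_0^z|e_1e_2|\,|d\zeta|.$$
By (A3), $\|e_1\|_4+\|e_2\|_4\lesssim\langle\zeta\rangle^2n^{-1/2}$ and $\|e_3\|_2\lesssim\langle z\rangle n^{-1/2}$. Hence $\|\mathcal R(t)\|_2\lesssim\langle z\rangle^5/n$. By monotonicity on each half-line, $\sup_{|t|\le T}\mathcal R(t)=O_p(1)$.

On the paths with $|t|\le T$, the one-dimensional Sobolev inequality gives
$$\sup|\hat A_1-A_1|^4\lesssim\int\big(|\hat A_1-A_1|^4+|\hat A_1'-A_1'|^4\big)\,|d\zeta|.$$
The right side has mean $O(T/n^2)$. Therefore $\sup|e_1|=O_p(T^{9/4}n^{-1/2})=o_p(1)$.

Let $\bar t=1+\max(|t|,|t'|)$, where $|t|,|t'|\le T$. The increment $\mathcal E(t)-\mathcal E(t')$ equals $\mathbb Uk$ for a centred $k$ with $|k|\lesssim\bar t^2|t-t'|$. By (A12), $E|k|^2\lesssim\bar t^4|t-t'|$. Then (A3) yields
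$$E|\mathcal E(t)-\mathcal E(t')|^4\lesssim n^{-2}\bar t^8|t-t'|^2.$$
Also $\|\mathcal E(0)\|_4\lesssim n^{-1/2}$, so $\|\mathcal E(t)\|_4\lesssim\langle z\rangle^{5/2}n^{-1/2}$. On the dyadic grid of level $j$ in $[-T,T]$, the largest increment has $L^4$ norm $O(2^{-j/4}T^{5/2}n^{-1/2})$. Summing over $j$ and using $T^5=n$ gives $\sup_{|t|\le T}|\mathcal E(t)|=O_p(1)$.

Now $\hat F/\hat A_1-q=e_2-e_1e_2/(1+e_1)$. When $\sup|e_1|\le1/2$, we therefore have $\hat G_\xi=(G_\xi+e_3)\exp(\mathcal E+\mathcal R_0)$ with $|\mathcal R_0|\le\mathcal R$. Expanding the exponential gives, simultaneously for $|t|\le T$,
$$|\hat G_\xi-G_\xi-e_3-G_\xi\mathcal E|\le O_p(1)\,Q(t),\qquad Q=|G_\xi|(|\mathcal E|^2+\mathcal R)+|e_3|(|\mathcal E|+\mathcal R).$$
The moment bounds above imply
$$EQ(t)\lesssim\langle z\rangle^4n^{-1}+\langle z\rangle^6n^{-3/2}\lesssim\langle z\rangle^4n^{-1}.$$

Let $\phi\in\mathcal H^2$ be non-random and supported in $[-2M,2M]$. Then $\int\langle z\rangle^4|\Phi|^2\,dt\lesssim\|\phi\|_{\mathcal H^2}^2$, and Fourier inversion gives $\theta=(2\pi)^{-1}\int\Phi G_\xi\,dt$. By the Cauchy–Schwarz inequality,
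$$\int_{-T}^T|\Phi|\,EQ\,dt+\int_{|t|>T}|\Phi G_\xi|\,dt\lesssim(T^{5/2}n^{-1}+T^{-5/2})\|\phi\|_{\mathcal H^2}\lesssim n^{-1/2}\|\phi\|_{\mathcal H^2}. \tag{A13}$$
For fixed $\phi$, the left side is $o(n^{-1/2})$. To see this, split the first integral at $|t|=\sqrt T$ and use $\int_{|t|>\sqrt T}\langle z\rangle^4|\Phi|^2\,dt\to0$.

*Step 4: the linear term.* We have $e_3+G_\xi\mathcal E=(\mathbb U-E)\lambda_z$, where
$$\lambda_z=\frac{\xi_1e^{zD}}{G_1(-z)}+G_\xi(z)\int_0^z\frac{\{W_2-W_3-q(\zeta)\}e^{\zeta D}}{A_1(\zeta)}\,d\zeta.$$
We claim that, for compactly supported $a\in L^2$,
$$E\Big|\int a(t)\lambda_z\,dt\Big|^2\lesssim\int\langle z\rangle^4|a(t)|^2\,dt. \tag{A14}$$
For the first term of $\lambda_z$, this follows from (A12). The real segment of the path contributes $O\{(\int|aG_\xi|)^2\}$, which satisfies the bound by the Cauchy–Schwarz inequality. For the vertical segment with $t>0$, exchange the two integrals and apply (A12). The resulting bound is
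$$\int_0^\infty(1+y)^4\Big|\int_y^\infty aG_\xi\,dt\Big|^2dy\lesssim\int_0^\infty(1+t)^6|aG_\xi|^2\,dt\lesssim\int\langle z\rangle^4|a|^2\,dt,$$
by Hardy's inequality. Negative $t$ is treated in the same way, and (A14) follows.

Thus $\iota_T=(2\pi)^{-1}\int_{-T}^T\Phi\lambda_z\,dt$ has $L^2$ norm $O(\|\phi\|_{\mathcal H^2})$ and converges in $L^2$ to some $\iota$. By (A3) and (A13), uniformly also in $\phi$,
$$\hat\theta-\theta=O_p(n^{-1/2}\|\phi\|_{\mathcal H^2}). \tag{A15}$$
For a fixed law and fixed $\phi$,
$$\hat\theta-\theta=(\mathbb U-E)\iota+o_p(n^{-1/2}). \tag{A16}$$

To find $\Pi\iota$, note that $\Pi k(o)$ is the derivative at $\alpha=0$ of $Ek$ when each specimen has law $(1-\alpha)P+\alpha\delta_o$. For fixed $z$ and small $\alpha$, identity (A11) holds under this law, with its own mean $\nu$, because $A_1$ still has no zero on the path. Differentiating (A11) gives
$$\Pi\lambda_z=\xi e^{z(W-\nu)}-G_\xi(z)-(W-\nu)zG_\xi(z).$$
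The map $\Pi$ is continuous on $L^2$, and $z\Phi(z)$ is integrable in $t$. Hence
$$\Pi\iota=\xi\phi(W-\nu)-\theta-(W-\nu)E\{\xi\phi'(W-\nu)\}. \tag{A17}$$

*Step 5: conclusion.* Condition on the pilot specimens. By (A10), the target of $\hat S$ is
$$E\{R-\hat\phi(W-\nu)\}^{\otimes2}=S+E\{m(W)-\hat\phi(W-\nu)\}^{\otimes2}=S+o_p(n^{-1/2}).$$
Since $\mathcal H^2$ is a Banach algebra, (A15) gives $\hat S-S=O_p(n^{-1/2})$. Moreover, $S_{ZZ}-\Sigma=\Sigma_{X|W}$ and $S_{ZY}=\Sigma_{X|W}\beta$. Thus $\|\beta\|\lesssim1$ and, with probability tending to one,
$$\hat\beta-\beta=(\hat S_{ZZ}-\Sigma)^{-1}\{(\hat S-S)_{ZY}-(\hat S-S)_{ZZ}\beta\}. \tag{A18}$$
This proves the uniform rate.

Now fix the law. Apply (A15) to $\hat\phi-\phi_0$ and $\hat\phi\hat\phi^{\mathrm T}-\phi_0\phi_0^{\mathrm T}$, and apply (A16) to $\phi_0$ and $\phi_0\phi_0^{\mathrm T}$. This gives $\hat S-S=(\mathbb U-E)k+o_p(n^{-1/2})$, where $k$ is square integrable and does not depend on $J$. The derivative terms from (A17) cancel, because $E[\{R-m(W)\}m'(W)^{\mathrm T}]=0$. Therefore $\Pi k=\{R-m(W)\}^{\otimes2}-S$.

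By (A18), $\hat\beta-\beta$ has an expansion of the same form, with first projection
$$\Sigma_{X|W}^{-1}\big[\{Z-m_Z(W)\}(\epsilon-U^{\mathrm T}\beta)+\Sigma\beta\big].$$
Its covariance is $\Omega$. For fixed $J$, apply the central limit theorem over batches and use (A1). If $J\to\infty$, the last two Hoeffding terms are negligible by (A1), and the central limit theorem over specimens applies. ■

**Proof of Theorem 3.2:** From (3),
$$\Lambda=\min\big[\omega^{1/(2s+1)},\ \{\omega\log(e+\omega)\}^{1/(2s+3)}\big],\qquad Bh^{2s}=\omega\Lambda^{-2s}.$$
If $\Lambda\ge e$, then $1\le\omega\le\Lambda^{2s+3}$. Consequently,
$$B^{-1}\le h^{2s}/\Lambda\ \text{ always},\qquad B^{-1}\lesssim h^{2s}\Lambda^{-3}\log\Lambda\ \text{ if }\Lambda\ge e. \tag{A19}$$
We shall show that
$$\hat g_\xi(x;H^*)=(p_*+\vartheta)g(x)+O_p(h^s), \tag{A20}$$
where $\vartheta=o(1)$ is the same for all marks. This common factor cancels in $\hat f$, so (A20) and Theorem 3.1 give the result.

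Suppose first that $\Lambda<e$. Formula (A8) gives the required mean. By (A2) and (A4), the variance of $\bar g_\xi$ is $O(\Lambda/B)=O(h^{2s})$. By (A5), $(\tau-\hat\tau)/h=O_p(\Lambda B^{-1/2})=O_p(h^s)$. On the event $\tau-\hat\tau\le h$, we have $|\hat g_\xi-\bar g_\xi|\le(\tau-\hat\tau)\mathbb Uk$ with $k$ of type $(h^{-4},h)$. This is $O_p(h^s)$ by (A4), which proves (A20).

Now let $\Lambda\ge e$, and put $\delta=h\Lambda^{1/8}$. Since $\Lambda\le1/h$, we have $h\le\rho\lesssim\delta\le h^{7/8}\to0$ and $\rho^{s+1}\lesssim h^s$. The function $\kappa$ is a probability density supported in $[h\Lambda^{1/16},\delta]$, and
$$\kappa(l)\lesssim l^{-1},\qquad |\kappa'(l)|\lesssim l^{-2},\qquad \int l\kappa(l)^2\,dl\lesssim1/\log\Lambda.$$

*Bias.* Let $\Delta(y)=\int\psi(w-y)g(w)\,dw$ for $y$ near $x$. Apply the moment conditions of $K^*$ to $g'$ and to a primitive of $g$. This shows that $|\Delta'|\lesssim\rho^{s-1}$ and that $\Delta$ has a primitive of size $O(\rho^{s+1})$. By (A6), the second term of (4) contributes the mean
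$$-\iint\kappa(u+v)\Delta'(x+u)\pi(u,v)\,du\,dv.$$
Since $|\pi(u,v)-p_*|\lesssim u+v$, replacing $\pi$ by $p_*$ changes this by $O(\rho^{s-1}\delta^2)$. That is $O(h^s)$, because $h\le1/\Lambda$. After the replacement, the integral equals
$$p_*\Delta(x)-p_*\int\kappa(l)\Delta(x+l)\,dl.$$
Integration by parts bounds the last term by $O\{\rho^{s+1}/(h\Lambda^{1/16})\}=O(h^s)$. Add (A8) with $\sigma=\rho$. The terms in $K^*_\rho$ cancel, leaving
$$E\bar g_\xi(x;H^*)=p_*\int K_h^*(w-x)g(w)\,dw+\vartheta_\rho g(x)+O(h^s)=(p_*+\vartheta_\rho)g(x)+O(h^s).$$

*Variance.* By (A2) and (A4), the term $H_\rho$ has variance
$$\lesssim B^{-1}\sum_{r=1}^3(J\rho)^{-r}\lesssim\frac{\Lambda^3}{B\log\Lambda}.$$
The kernel arising from $\psi'\kappa$ has second moment $\lesssim\int(\psi')^2\int l\kappa^2\lesssim h^{-3}/\log\Lambda$. Its summand with $|I|=3$ in (A2) is therefore $O(\Lambda^3/\log\Lambda)$. This kernel also has type $(h^{-3},\delta)$, so its summands with $|I|=r\le2$ are $O(\Lambda^{r+(6-r)/8})=O(\Lambda^{5/2})$. By (A19), the total variance is $O(h^{2s})$.

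*Estimated endpoint.* By (A5) and (A19), $(\tau-\hat\tau)/h=O_p\{h^s(\log\Lambda/\Lambda)^{1/2}\}$. On the event $\tau-\hat\tau\le h$, we have $|\hat g_\xi-\bar g_\xi|\le(\tau-\hat\tau)\mathbb Uk$ with $k$ of type $(h^{-4},\delta)$. By (A4), this is
$$O_p\{h^s\Lambda^{3/8}(\log\Lambda/\Lambda)^{1/2}\}=O_p(h^s).$$
This completes the proof of (A20). ■

**Proof of Theorem 3.3:** Constants in this proof may depend on $x$. Take $\beta=0$, $W\sim U(0,1)$, $X\sim N(0,I_d)$, $U\sim N(0,\Sigma)$ and $\epsilon\sim N(0,1)$, all independent. Give the shifts independent densities $e^{-|\gamma|}/2$. A lower bound under this prior implies the bound for the supremum over fixed shifts.

Choose $\Psi_0\in C_c^\infty(-1,1)$ with $\Psi_0'(0)=1$. Let
$$a=c_1h^s,\qquad \Psi(w)=ah\,\Psi_0\{(w-x)/h\},\qquad f_0=0,\qquad f_1=\Psi'.$$
For small $c_1$ and large $M$, both laws belong to $\mathcal P$, and $f_1(x)-f_0(x)=a$. We show that their Kullback–Leibler divergence is $O(c_1^2)$. For small $c_1$, Pinsker's inequality then bounds the total variation distance by $1/2$. The two-point testing bound gives the theorem with $c=c_1/2$.

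If $h=n^{-1/(2s+1)}$, reveal the shifts. The divergence is then $(n/2)\int f_1^2\lesssim c_1^2$. Otherwise, $1<\Lambda\le\omega$ and $Bh^{2s}=\Lambda^3/\log(e+\omega)$. We treat this case next.

Consider one batch. Put $D_i=V_i-\min_jV_j$, $L=1-\max_iD_i$ and $u=\min_iW_i$, so that $W_i=D_i+u$. The vector $V$ has the same law under both hypotheses, and $Z$ is uninformative. Given $V$, the density $\varpi$ of $u$ is proportional to $\exp(-|\min_jV_j-u|)$ on $[0,L]$. Thus $\varpi\le e/L$ and $|\varpi'|\le\varpi$ almost everywhere.

Let $u'$ be a conditionally independent copy of $u$, and put $W_i'=D_i+u'$ and $b_i=\exp\{f_1(W_i)f_1(W_i')\}-1$. Given $V$, the responses are standard normal under $f_0$ and form a normal location mixture under $f_1$. Squaring the likelihood ratio and integrating shows that the conditional chi-squared divergence satisfies
$$E\chi^2(V)=E\prod_{i=1}^J(1+b_i)-1=\sum_{\emptyset\ne I\subset\{1,\dots,J\}}E\prod_{i\in I}b_i. \tag{A21}$$

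The product over $I$ vanishes unless $|W_i-x|\le h$ for all $i\in I$ and $|u-u'|\le2h$. Given $(W,V)$, the last event has probability at most $4eh/L$. For $j\ge2$ uniform points, one minus the range has density $j(j-1)l(1-l)^{j-2}$, so its reciprocal has mean $j$. If the points indexed by $I$ lie within $h$ of $x$, there are two possibilities. Either one of them is an extreme point and $L\ge\min(x,1-x)/2$, or $L$ is determined by the remaining points. Hence $E(L^{-1}\mid W_I)\lesssim J$ on that event.

The product is therefore non-zero with probability $\lesssim Jh(2h)^{|I|}$, with a constant independent of $I$. Since $|b_i|\lesssim a^2$ and $Jh<1$, the terms of (A21) with $|I|\ge2$ sum to $O\{a^4(Jh)^3\}$. Replacing $b_i$ by $f_1(W_i)f_1(W_i')$ in the other terms costs $O\{a^4(Jh)^2\}$. As $a^2\le Jh$,
$$E\chi^2(V)\le\sum_iE\mu_i^2+O\{a^2(Jh)^3\},\qquad \mu_i=\int_0^Lf_1(D_i+u)\varpi(u)\,du.$$

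If $L>h$, integrate by parts in $\mu_i$. If $L\le h$, use $|f_1|\lesssim a$. In both cases,
$$|\mu_i|\lesssim a\min(1,h/L)\big[1\{|D_i-x|\le2h\}+1\{|D_i+L-x|\le2h\}\big]+ah\,P(|W_i-x|\le h\mid V).$$
The last term contributes $O(a^2Jh^3)$ to $\sum_iE\mu_i^2$. For the two extreme specimens, the indicators require $L$ to be within $2h$ of $x$ or $1-x$. This has probability $O(J^2h)$, so their contribution is $O(a^2J^2h^3)$.

Given $L$, the other $J-2$ values $D_i$ are uniform on $(0,1-L)$. Their indicator terms contribute at most a constant times
$$a^2J^3h\int_0^1\min(1,h/l)^2\,l(1-l)^{J-3}\,dl\lesssim a^2(Jh)^3\log(e\Lambda),$$
as is seen by splitting the integral at $h$ and $1/J$. The divergence for all $B$ batches is therefore at most
$$B\,E\chi^2(V)\lesssim c_1^2Bh^{2s}\Lambda^{-3}\log(e\Lambda)=c_1^2\,\frac{\log(e\Lambda)}{\log(e+\omega)}\lesssim c_1^2.\qquad■$$

**Proof of Theorem 3.4:** The construction adapts the zero-flipping ambiguity familiar from phase retrieval. Take $\beta=0$, with $X$ and $U$ as in the preceding proof and independent of $(W,Y)$. On $[0,1]$, let
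$$b_0(w)=w^2(1-w)^2,\qquad b_1(w)=(1+w)b_0(w),\qquad p_y^\pm=b_y''\pm b_y'+\lambda b_y\quad(y=0,1).$$
At both endpoints, $b_y=b_y'=0$ and $b_y''>0$. In the interior, $b_y>0$. So all four polynomials $p_y^\pm$ are positive on $[0,1]$ when the constant $\lambda$ is large.

After division by $\lambda\int(b_0+b_1)$, each choice of sign defines a joint density of $(W,Y)$ on $[0,1]\times\{0,1\}$. Both laws belong to $\mathcal P$ for large $M$, with $f^\pm=p_1^\pm/(p_0^\pm+p_1^\pm)$. At $w=1/2$ we have $b_0'=0$ and $b_1'>0$. Hence $f^+(1/2)>f^-(1/2)$.

Integration by parts gives
$$\int_0^1e^{itw}p_y^\pm(w)\,dw=(\lambda-t^2\mp it)\int_0^1e^{itw}b_y(w)\,dw.$$
The two multipliers have the same modulus. Therefore $E[1\{Y_1=y,Y_2=y'\}e^{it(W_1-W_2)}]$ does not depend on the sign, which proves the first assertion.

Finally, let the shifts be independent and uniform on $[-t,t]$. Given the specimens, each $V_{b1}$ is within total variation distance $1/(2t)$ of that uniform law. The data consist of the $V_{b1}$ and the vectors $(R_{b1},R_{b2},V_{b1}-V_{b2})$. Their two laws are thus within distance $B/t$. Apply the two-point testing bound with $c=\{f^+(1/2)-f^-(1/2)\}/2$, and let $t\to\infty$. ■
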